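\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage[unicode,hidelinks]{hyperref}

\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathfrak p}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}

\begin{document}

\title{Explicit Solutions of the Monge--Amp\`ere Equation on Convex Cones of Arbitrary Cohomogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Canonical Barriers in Arbitrary Cohomogeneity}
\institute{}

\maketitle

\begin{abstract}
Formulas for the canonical barrier of a convex cone are usually obtained from automorphism groups with orbits of codimension at most one, which turn the equation $\det F''=e^{2F}$ into an ordinary differential equation (ODE). We solve the equation on families of cones whose orbits have arbitrary codimension. The barrier is the optimal value of an explicit strictly concave program. For all $n\ge3$ and $1\le k\le n-2$ we obtain a $k(n-k-1)$-parameter family of indecomposable self-dual cones in $\R^n$ of cohomogeneity exactly $k$, with affine spheres parametrized by elementary functions. The symmetric power, rotational-power, and exponential cones of Valiakhmetov, Obzherin, Chernov, and Hildebrand are special cases of one formula, which also accepts arbitrary cones as building blocks. For the two nonabelian-type families of these authors we prove that the reduced ODE cannot be solved by quadratures, except at one value of the exponent.

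\keywords{Convex cones \and Monge--Amp\`ere equation \and Canonical barrier \and Affine spheres \and Liouvillian integrability}
\end{abstract}

\section{Introduction}

A cone can be used in an interior-point method once a self-concordant barrier for it can be computed together with its derivatives \cite{NN94}. Outside the symmetric cones, the standard examples are the power and exponential cones \cite{Nesterov12,Hypatia}. Each proper convex cone $K\subset\R^n$ carries a distinguished barrier with parameter $n$, the canonical barrier \cite{HildebrandCanonical,Fox}. It is characterized by
\begin{equation}\label{eq:ma}
 \det F''=e^{2F},\qquad F''\succ0,\qquad F|_{\partial K}=+\infty,
\end{equation}
and its level sets form the family of complete hyperbolic affine spheres associated with $K$ \cite{Calabi,ChengYau82,ChengYau86}.

Few solutions of \eqref{eq:ma} are known explicitly. On homogeneous cones the solution comes from the characteristic function \cite{Sasaki}. Hildebrand \cite{HildebrandAnalytic} solved the equation on the three-dimensional \textit{semi-homogeneous} cones, those whose automorphism group has orbits of codimension at most one; see also \cite{LinWang}, and \cite[Section 6]{HildebrandCanonical} for power cones of higher dimension. Valiakhmetov, Obzherin, Chernov, and Hildebrand \cite{VOCH} reduced \eqref{eq:ma} to an ODE on six semi-homogeneous families in $\R^4$. They integrated the ODE for four families and left the two of nonabelian type as boundary-value problems. They then classified the semi-homogeneous cones in $\R^4$ \cite{VOCHclass}. Known affine spheres can also be combined by the Calabi product \cite{Calabi}, which corresponds to the direct product of cones, and by related compositions \cite{DillenVrancken}.

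In this paper we drop the assumption of semi-homogeneity. Our solutions have the form
\begin{equation}\label{eq:envelope}
 F(v)=\sup_{g\in G}\Phi(g,v),\qquad
 \Phi(g,v)=\log\det g-\tfrac12q(gv)+\tfrac n2,
\end{equation}
where $G$ is a matrix group and $q$ is a homogeneous function of degree two with indefinite Hessian of constant determinant. Maximization over $G$ multiplies the Hessian of $\Phi(g,\cdot)$ by a reflection. This makes it positive definite and keeps the absolute value of its determinant. The codimension of the orbits plays no role in the argument.

Theorem~\ref{thm:main} gives the canonical barrier on a class of cones assembled from arbitrary proper cones by any number of power and exponential couplings. It contains the Calabi product and the four abelian families of \cite{VOCH}, the power cones being taken symmetric. Theorem~\ref{thm:signomial} shows that the class contains indecomposable cones of every cohomogeneity $1,\dots,n-2$. Already in $\R^4$ these include cones outside the classification \cite{VOCHclass}. Theorem~\ref{thm:matrix} treats a family of matrix cones with noncommutative $G$. Theorem~\ref{thm:nonint} decides when the two nonabelian reductions of \cite{VOCH} have parametric solutions of the kind found there in the abelian cases.

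The idea comes from the construction of special and minimal Lagrangian submanifolds by moving an intersection of real quadrics with a torus, due to Joyce \cite{Joyce} and Mironov \cite{Mironov}. Formula \eqref{eq:param} below is a split-signature analogue of Mironov's immersion, and \eqref{eq:envelope} is an indefinite analogue of the Kempf--Ness minimization of a norm over an orbit \cite{KempfNess}. For \eqref{eq:ma} one must also establish definiteness, convexity of the domain, and the boundary condition.

\section{Preliminaries}\label{sec:prelim}

By a proper cone we mean a closed convex cone $K$ with nonempty interior $K^\circ$ that contains no line. We write $\Aut(K)$ for its group of linear automorphisms and $\aut(K)$ for the Lie algebra of this group. The \textit{cohomogeneity} of $K$ is the least codimension of an $\Aut(K)$-orbit in $K^\circ$. The cone is \textit{indecomposable} if it is not isomorphic to a product of two cones of positive dimension.

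Problem \eqref{eq:ma} has exactly one solution. It is smooth and self-concordant, and $F(tv)=F(v)-n\log t$ for $t>0$ \cite{ChengYau82,HildebrandCanonical,Fox}. Differentiating the last identity gives
\begin{equation}\label{eq:euler}
 F''(v)v=-F'(v),\qquad F'^{\,T}(F'')^{-1}F'=n.
\end{equation}
The map $-F'$ takes $K^\circ$ onto the interior of the dual cone \cite[Section 2.4]{NN94}.

A function is \textit{Liouvillian}, or expressible by quadratures, if it lies in a field obtained from the rational functions by adjoining finitely many algebraic elements, integrals, and exponentials. We use the following theorem of Singer \cite[Theorem 1 and its corollary]{Singer} on polynomial systems $\dot x=P_1(x,y)$, $\dot y=P_2(x,y)$. If a nonzero Liouvillian function of $(x,y)$ vanishes along a solution, then either the solution lies on an algebraic curve, or $P_2\,dx-P_1\,dy$ has an integrating factor $\mu$ such that $d\mu/\mu$ is rational. Such a factor also exists whenever the system has a nonconstant Liouvillian first integral.

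\section{Explicit Cone Families}\label{sec:families}

For $s,\lambda\in\R^d_+$ put $s^\lambda=\prod_is_i^{\lambda_i}$, with $0^0=1$. Inequalities between vectors are entrywise. We consider four families.

\begin{enumerate}
\item \textit{Power-exponential cones.} Let $d\ge1$, $k\ge0$, and split $\{1,\dots,d\}$ into disjoint, possibly empty, sets $\cI$ and $\cJ$. Choose
\begin{itemize}
\item for $i\in\cI$, any proper cone $K_i\subset\R^{n_i}$; if $F_i$ is its canonical barrier, put $h_i=e^{-F_i/n_i}$, extended continuously by zero to $\partial K_i$;
\item for $i\in\cJ$, numbers $b_{il}\ge0$, $l\ne i$; put $n_i=2$ and $\ell_i(s)=\sum_{l\ne i}b_{il}\log(s_i/s_l)$;
\item vectors $\lambda_1,\dots,\lambda_k\in\R^d_+$ with $\sum_i\lambda_{ji}=1$.
\end{itemize}
Set $\delta_i=n_i+\sum_j\lambda_{ji}$ and $n=\sum_i\delta_i=k+\sum_in_i$. A point $v\in\R^n$ has blocks $x_i\in\R^{n_i}$ for $i\in\cI$, $(u_i,z_i)\in\R^2$ for $i\in\cJ$, and $w\in\R^k$. Let $U$ be the set where all $x_i\in K_i^\circ$ and all $z_i>0$. For $v\in\cl U$ and $s>0$ define
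\begin{equation}\label{eq:Q}
 Q(v,s)=\sum_{i\in\cI}n_ih_i(x_i)^2s_i
 +\sum_{i\in\cJ}\bigl(2u_iz_i+z_i^2\ell_i(s)\bigr)s_i
 -\sum_{j=1}^kw_j^2s^{\lambda_j}.
\end{equation}
The cone is
\begin{equation}\label{eq:K}
 K=\cl\{v\in U:\ Q(v,s)\ge0\text{ for all }s>0\}.
\end{equation}

\item \textit{Signomial cones.} These are the cones \eqref{eq:K} with $\cJ=\emptyset$ and all $K_i=\R_+$. With $\Lambda=(\lambda_1,\dots,\lambda_k)$ and $n=d+k$,
\begin{equation}\label{eq:KLambda}
 K_\Lambda=\cl\Bigl\{(x,w):\ x>0,\ \sum_{i=1}^dx_i^2s_i\ge\sum_{j=1}^kw_j^2s^{\lambda_j}\text{ for all }s>0\Bigr\}.
\end{equation}
We call $\Lambda$ \textit{generic} if $d\ge2$, $k\ge1$, the $\lambda_j$ are distinct and have positive entries, and, when $d=2$, none of them equals $(\frac12,\frac12)$.

\item \textit{Kronecker cones.} Let $v=(X,Y_1,\dots,Y_m)$ consist of real symmetric $r\times r$ matrices, so that $n=(m+1)r(r+1)/2$. We use coordinates that are orthonormal for the trace inner product. Put
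\begin{equation}\label{eq:Kmatrix}
 K_{r,m}=\cl\Bigl\{v:\ X\succ0,\ X\otimes X\succ\sum_{j=1}^mY_j\otimes Y_j\Bigr\}.
\end{equation}
For $r=1$ this is the Lorentz cone. The complex versions are the positive cones of the operator system $SOH$ of Ng and Paulsen \cite{NgPaulsen}.

\item \textit{The nonabelian-type cones of} \cite{VOCH}. Let $\Delta=2xz-y^2$. These cones in $\R^4$ are the closures of the sets where $x,z,\Delta>0$ and, respectively,
\begin{equation*}
 t=\frac{w}{\Delta^{\gamma/2}z^{1-\gamma}}\in(-\alpha,\beta),
 \qquad\text{or}\qquad t=\frac wz-\log\frac\Delta{z^2}<0.
\end{equation*}
Here $\alpha,\beta>0$ and $0<\gamma<2$. By \cite[Section 5.5]{VOCH}, their canonical barriers are $-\frac{3+\gamma}2\log\Delta-(1-\gamma)\log z+\phi(t)$ and $-\frac32\log\Delta-\log z+\phi(t)$. With $\kappa=\gamma(2-\gamma)$, the function $\phi$ solves, respectively,
\begin{gather}
 (\gamma t\dot\phi+\gamma+3)\bigl[(15+\kappa+4\kappa t\dot\phi)\ddot\phi-\kappa t\dot\phi^3-(6-2\kappa)\dot\phi^2\bigr]=e^{2\phi},\label{eq:odepow}\\
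 (2\dot\phi+3)\bigl[(16\dot\phi+15)\ddot\phi-4\dot\phi^3-6\dot\phi^2\bigr]=e^{2\phi}.\label{eq:odelog}
\end{gather}
\end{enumerate}

\begin{theorem}\label{thm:main}
For every choice of the data, \eqref{eq:K} is a proper convex cone, and its canonical barrier is
\begin{equation}\label{eq:main}
 F(v)=\frac12\max_{s>0}\Bigl(n+\sum_{i=1}^d\delta_i\log s_i-Q(v,s)\Bigr)
 =-\frac n2\log\min_{s>0,\ s^\delta=1}\frac{Q(v,s)}n .
\end{equation}
The function under the maximum is strictly concave in $s$.
\end{theorem}

For $d=2$ the minimum is over a single scalar, whatever the dimension. The resulting cone may in turn serve as one of the $K_i$.

\begin{theorem}\label{thm:signomial}
Every cone $K_\Lambda$ is self-dual. The formulas
\begin{equation}\label{eq:param}
 x_i=e^{\theta_i}\Bigl(1+\sum_j\lambda_{ji}(1+\omega_j^2)\Bigr)^{1/2},\qquad
 w_j=e^{\langle\lambda_j,\theta\rangle}\omega_j
\end{equation}
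define a bijection $(\theta,\omega)\mapsto(x,w)$ from $\R^d\times\R^k$ onto $K_\Lambda^\circ$, under which the canonical barrier is $F=-\langle\delta,\theta\rangle$.

If $\Lambda$ is generic, then $\dim\Aut(K_\Lambda)=d$, and $K_\Lambda$ is indecomposable of cohomogeneity exactly $k$. Two cones with generic data are isomorphic if and only if their sets $\{\lambda_1,\dots,\lambda_k\}$ agree up to a permutation of the coordinates of $\R^d$.
\end{theorem}

\begin{theorem}\label{thm:matrix}
The cone $K_{r,m}$ is proper, and its canonical barrier is
\begin{equation}\label{eq:Fmatrix}
 F(v)=-\frac n2\log\min_{P\succ0,\ \det P=1}\frac{\tr(XPXP)-\sum_j\tr(Y_jPY_jP)}n .
\end{equation}
\end{theorem}

Each parametric solution in \cite{VOCH} expresses $t$ and $\phi$ by quadratures in terms of $t\dot\phi$ or $\dot\phi$. Accordingly, put $\xi=t\dot\phi$ for \eqref{eq:odepow} and $\xi=\dot\phi$ for \eqref{eq:odelog}.

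\begin{theorem}\label{thm:nonint}
Let $\phi$ be any solution of \eqref{eq:odepow} with $\gamma\ne1$, or of \eqref{eq:odelog}. There is no interval on which $t$ and $\phi$ are both Liouvillian functions of $\xi$. The first-order equation \eqref{eq:abel}, to which these ODEs reduce, has no nonconstant Liouvillian first integral. For $\gamma=1$, equation \eqref{eq:odepow} is solvable by quadratures.
\end{theorem}

\section{Concavity and Explicit Automorphisms}\label{sec:aut}

We attach the following objects to each of the first three families: an open convex cone $U\subset\R^n$; a function $q$, homogeneous of degree two, continuous on $\cl U$ and smooth on $U$; a group $G$ of matrices with positive determinant that preserve $U$; and a linear space $\p$ of matrices with $I\in\p$ and $\exp\p\subset G$.

Define $F$ on $\cl U$ by \eqref{eq:envelope}, and let $\Omega=\{v\in\cl U:F(v)<\infty\}$. Maximizing first over the homotheties, we find that $v\in\Omega$ exactly when the infimum below is positive, and that then
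\begin{equation}\label{eq:inf}
 F(v)=-\frac n2\log\inf_{g\in G}\frac{q(gv)}{n(\det g)^{2/n}}.
\end{equation}
In this section we verify four conditions.
\begin{description}
\item[(C1)] On $U$, the matrix $\frac12q''$ has determinant $\pm1$ and exactly $\dim\p$ positive eigenvalues, and $q''(v)Av=A^Tq'(v)$ for all $A\in\p$.
\item[(C2)] For each $g\in G$ there is $A\in\p$ with $\Phi(g,\cdot)=\Phi(e^A,\cdot)$.
\item[(C3)] $\Omega$ is a nonempty connected subset of $U$, and the supremum in \eqref{eq:envelope} is attained for every $v\in\Omega$.
\item[(C4)] There is a diffeomorphism of $\p$ onto an open convex set such that, for all $v$ in an open set containing $\Omega$, the function $A\mapsto\Phi(e^A,v)$ has everywhere negative definite Hessian in the new coordinates.
\end{description}

\paragraph{Power-exponential and signomial cones.}
Let $q(v)=Q(v,\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. For $s>0$ let $g_s$ act by
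\begin{equation*}
 x_i\mapsto\sqrt{s_i}\,x_i,\qquad
 (u_i,z_i)\mapsto\sqrt{s_i}\,\bigl(u_i+\tfrac12\ell_i(s)z_i,\ z_i\bigr),\qquad
 w_j\mapsto s^{\lambda_j/2}w_j .
\end{equation*}
These maps form an abelian group $G$, isomorphic to $\R^d$ and containing the positive homotheties. Let $\p$ be its Lie algebra. Then (C2) holds, and
\begin{equation}\label{eq:gs}
 q(g_sv)=Q(v,s),\qquad\det g_s=s^{\delta/2}.
\end{equation}

The matrix $\frac12q''$ is block diagonal. Its block for $i\in\cI$ is
\begin{equation*}
 h_i^2\Bigl(-F_i''+\frac2{n_i}F_i'F_i'^{\,T}\Bigr).
\end{equation*}
By \eqref{eq:euler}, its eigenvalues relative to $F_i''$ are $h_i^2$, once, and $-h_i^2$, with multiplicity $n_i-1$. Its determinant has absolute value $h_i^{2n_i}e^{2F_i}=1$. The block for $i\in\cJ$ is $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and the block for $w$ is $-I$. So there are $d$ positive eigenvalues in total.

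On $x_i$ and on $w_j$ an element of $\p$ acts as a scalar, and the identity in (C1) is Euler's relation for $q'$. On $(u_i,z_i)$ it acts as a matrix $\left(\begin{smallmatrix}c&c'\\0&c\end{smallmatrix}\right)$, and the identity holds because $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\left(\begin{smallmatrix}c&c'\\0&c\end{smallmatrix}\right)$ is symmetric. This proves (C1).

The functions $s_i\log(s_i/s_l)$ are convex and the monomials $s^{\lambda_j}$ are concave. Hence $Q(v,\cdot)$ is convex, and the Hessian of $\Phi(g_s,v)$ in $s$ is at most $-\frac12\diag(\delta_i/s_i^2)$ for all $v\in U$. This gives (C4) once we know $\Omega\subset U$.

\begin{lemma}\label{lem:power}
Condition {\rm(C3)} holds, and $\cl\Omega$ is the set \eqref{eq:K}.
\end{lemma}
\begin{proof}
Let $v\in\Omega$. By \eqref{eq:inf} and \eqref{eq:gs} there is $c>0$ with
\begin{equation}\label{eq:lower}
 Q(v,s)\ge c\,s^{\delta/n}\qquad(s>0).
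\end{equation}
Omit the terms of $Q(v,\cdot)$ with zero coefficient, and extend the others to $s\ge0$ by $0\log(0/b)=0$ for $b\ge0$ and $a\log(a/0)=+\infty$ for $a>0$. The extension is lower semicontinuous and homogeneous of degree one. We claim that it is positive for $s\ne0$.

Suppose $Q(v,s)\le0$ with $s\ne0$. By \eqref{eq:lower}, the set $Z=\{i:s_i=0\}$ is nonempty. Replace the zero entries of $s$ by a small $\varepsilon>0$ to obtain $s_\varepsilon$. The linear terms of $Q$ change by $O(\varepsilon)$, and the terms $-w_j^2s^{\lambda_j}$ do not increase. A term $b_{il}z_i^2s_i\log(s_i/s_l)$ with $i\notin Z$ must have $l\notin Z$, since it is finite, so it is unchanged. Such a term with $i\in Z$ passes from zero to a nonpositive value. Thus $Q(v,s_\varepsilon)\le C\varepsilon$. But $s_\varepsilon^{\delta/n}$ is a positive multiple of $\varepsilon^\vartheta$ with $\vartheta=\sum_{i\in Z}\delta_i/n<1$. This contradicts \eqref{eq:lower} and proves the claim.

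If $h_i(x_i)=0$ or $z_i=0$, then $Q(v,e_i)\le0$ for the $i$-th unit vector $e_i$. Hence $v\in U$. Lower semicontinuity on the unit simplex gives $Q(v,s)\ge c'\sum_is_i$ with $c'>0$. Therefore $\sum_i\delta_i\log s_i-Q(v,s)$ attains its maximum on $s>0$.

For $\rho\ge0$ define $T_\rho:U\to U$ by $x_i\mapsto(1+\rho)x_i$ and $u_i\mapsto u_i+\rho$, with $z_i$ and $w$ fixed. For $v$ in a compact subset of $U$ there are uniform constants $c'',C'>0$ with
\begin{equation*}
 Q(T_\rho v,s)\ge Q(v,s)+c''\rho\sum_is_i,\qquad Q(v,s)\ge-C'\sum_is_i .
\end{equation*}
The second bound uses $s_i\log(s_i/s_l)\ge-s_l$ and $s^{\lambda_j}\le\sum_is_i$. Since $\sum_is_i\ge s^{\delta/n}$, the map $T_\rho$ sends $\Omega$ into itself, and for large $\rho$ it sends any given segment in $U$ into $\Omega$. So $\Omega$ is nonempty and path connected. Finally, if $v\in U$ and $Q(v,\cdot)\ge0$, then $T_\rho v\in\Omega$ for all $\rho>0$. Together with \eqref{eq:lower} this identifies $\cl\Omega$. \qed
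\end{proof}

\paragraph{Kronecker cones.}
Let $U=\{v:X\succ0\}$ and $q(v)=\tr X^2-\sum_j\tr Y_j^2$. Let $G$ consist of the congruences $Z\mapsto MZM^T$ with $\det M>0$, applied to all $m+1$ matrices at once. Let $\p$ consist of the maps $Z\mapsto SZ+ZS$ with $S=S^T$, applied in the same way. These maps are self-adjoint for $q$, and $\dim\p=r(r+1)/2$. This gives (C1). With $P=M^TM$ we have
\begin{gather*}
 \Phi=\frac nr\log\det P-\frac12Q(v,P)+\frac n2,\\
 Q(v,P)=\tr(XPXP)-\sum_j\tr(Y_jPY_jP).
\end{gather*}
Since $S\mapsto P=e^{2S}$ is a diffeomorphism onto the positive definite matrices, (C2) follows.

\begin{lemma}\label{lem:matrix}
$\Omega$ is the open set under the closure in \eqref{eq:Kmatrix}, and {\rm(C3)} and {\rm(C4)} hold.
\end{lemma}
\begin{proof}
That open set is nonempty, and it is connected because the $Y_j$ can be scaled to zero within it. On it $Q(v,\cdot)$ is a positive definite quadratic form. Hence $\Phi$ has negative definite Hessian in $P$ and attains its maximum. It remains to show that the set contains every $v\in\Omega$.

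By \eqref{eq:inf}, $Q(v,P)\ge c(\det P)^{2/r}$ for some $c>0$ and all $P\succ0$. If $Xe=0$ with $e\ne0$, then $Q(v,I+tee^T)\le\tr X^2$ for all $t>0$, which is impossible. So $X\succ0$, and after a congruence we may assume $X=I$. Then $Q(v,P)=\langle P,P-TP\rangle$, where $TZ=\sum_jY_jZY_j$ is the self-adjoint operator $\sum_jY_j\otimes Y_j$ on all real $r\times r$ matrices. We must show that its largest eigenvalue $\rho$ is less than one.

Let $Z=\sum_a\sigma_ae_af_a^T$ be a singular value decomposition. Then
\begin{equation*}
 \langle Z,TZ\rangle=\sum_{j,a,b}\sigma_a\sigma_b(e_a^TY_je_b)(f_a^TY_jf_b)
 \le\tfrac12\langle Z_1,TZ_1\rangle+\tfrac12\langle Z_2,TZ_2\rangle,
\end{equation*}
where $Z_1=\sum_a\sigma_ae_ae_a^T$ and $Z_2=\sum_a\sigma_af_af_a^T$ have the same norm as $Z$. So the Rayleigh quotient has a positive semidefinite maximizer $P_0\ne0$, and $TP_0=\rho P_0$. By continuity $Q(v,P_0)\ge0$, whence $\rho\le1$. If $\rho=1$, then $Q(v,P_0+\varepsilon I)=\varepsilon^2Q(v,I)$, whereas $\det(P_0+\varepsilon I)^{2/r}\ge c'\varepsilon^{2-2/r}$ with $c'>0$. For small $\varepsilon$ this is a contradiction. \qed
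\end{proof}

\section{Solution of the Monge--Amp\`ere Equation}\label{sec:solution}

\begin{proposition}\label{prop:reflection}
Under {\rm(C1)--(C4)}, the set $\cl\Omega$ is a proper convex cone with interior $\Omega$, and $F$ is its canonical barrier. Let $g$ attain the supremum for $v\in\Omega$, let $B=\frac12q''(gv)$, and let $\Pi$ be the $B$-orthogonal projector onto $\p gv$. Then
\begin{equation}\label{eq:oracle}
 F(v)=\log\det g,\quad F'(v)=-\tfrac12g^Tq'(gv),\quad F''(v)=g^TB(2\Pi-I)g.
\end{equation}
\end{proposition}
\begin{proof}
\textit{The equation.} Because $G$ is a group,
\begin{equation}\label{eq:equiv}
 F(gv)=F(v)-\log\det g\qquad(g\in G).
\end{equation}
If $g$ is a maximizer for $v$, the identity is a maximizer for $gv$. By \eqref{eq:equiv}, it suffices to prove smoothness, \eqref{eq:oracle}, and the first two relations in \eqref{eq:ma} at a point $v\in\Omega$ where the identity is a maximizer. Stationarity along the homotheties then gives $q(v)=n$, so $F(v)=0$.

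Put $\Psi(A,v')=\Phi(e^A,v')$ for $A\in\p$ and $v'\in U$. By (C4), $A=0$ is a critical point of $\Psi(\cdot,v)$ with negative definite Hessian. By the implicit function theorem it continues to a critical point $A(v')$, smooth in $v'$ near $v$. By (C4) and (C2) this is a global maximizer, so $F(v')=\Psi(A(v'),v')$. Thus $F$ is finite and smooth near $v$, and $F'(v)=-\frac12q'(v)$. Moreover $F''(v)$ is the Schur complement of the $A$-block in $\Psi''(0,v)$.

Regard $B$ as a bilinear form. By (C1), $q'(v)^TAh=2B(Av,h)$ for every $h\in\R^n$. Since
\begin{equation*}
 e^{\varepsilon A}(v+\varepsilon h)=v+\varepsilon(Av+h)+\tfrac{\varepsilon^2}2A(Av+2h)+O(\varepsilon^3),
\end{equation*}
the second derivative of $\Psi$ at $(0,v)$ in the direction $(A,h)$ is
\begin{multline}\label{eq:second}
 -B(Av+h,Av+h)-B(Av,Av+2h)\\
 =-B(h,h)-4B(Av,h)-2B(Av,Av).
\end{multline}
Taking $h=0$ shows that $B(Av,Av)>0$ for $A\ne0$. So $W=\p v$ is a $B$-positive subspace of dimension $\dim\p$. By (C1), $B$ is negative definite on the $B$-orthogonal complement $W^\perp$.

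Write $h=h_1+h_2$ with $h_1\in W$ and $h_2\in W^\perp$. The Schur complement is the maximum of \eqref{eq:second} over $A$, which is attained at $Av=-h_1$. Therefore
\begin{equation*}
 h^TF''(v)h=B(h_1,h_1)-B(h_2,h_2).
\end{equation*}
Hence $F''(v)=B(2\Pi-I)\succ0$ and $\det F''(v)=|\det B|=1=e^{2F(v)}$. We have also shown that $\Omega$ is open.

\textit{The boundary condition.} As a supremum of continuous functions on $\cl U$, the function $F$ has sublevel sets that are closed in $\R^n$. They lie in the open set $\Omega$, so $F$ tends to $+\infty$ at every point of $\partial\Omega$.

\textit{Convexity.} Consider the set of pairs $(v_0,v_1)\in\Omega\times\Omega$ with $[v_0,v_1]\subset\Omega$. It is nonempty and open. On such a segment $F$ is convex, so $F\le\max(F(v_0),F(v_1))$ there. Since sublevel sets are closed, the set of pairs is also closed in $\Omega\times\Omega$. By connectedness it is all of $\Omega\times\Omega$. So $\Omega$ is convex, and by \eqref{eq:equiv} it is a cone.

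\textit{Pointedness.} For $v,e\in\Omega$ the convex function $t\mapsto F(v+te)=F(e+v/t)-n\log t$ tends to $-\infty$ as $t\to\infty$. Hence $F'(v)^Te\le0$, and by continuity this holds for all $e\in\cl\Omega$. If $\pm e\in\cl\Omega$, then $F'^{\,T}e$ vanishes on $\Omega$. So $F''e=0$ and $e=0$. \qed
\end{proof}

\subsection{Power-exponential and Kronecker cones}

\begin{proof}[of Theorems~\ref{thm:main} and~\ref{thm:matrix}]
Section~\ref{sec:aut} verifies (C1)--(C4) and the strict concavity in $s$. Lemmas~\ref{lem:power} and~\ref{lem:matrix} identify $\cl\Omega$ with \eqref{eq:K} and \eqref{eq:Kmatrix}. So Proposition~\ref{prop:reflection} applies, and \eqref{eq:envelope} and \eqref{eq:inf} become \eqref{eq:main} and \eqref{eq:Fmatrix}. \qed
\end{proof}

The optimization in \eqref{eq:main} can be replaced by a parametrization. Let $\mathcal M\subset U$ be the set of points whose maximizer is $s=\mathbf 1$. Set $b_{il}=0$ wherever it has not been defined. By concavity, $\mathcal M$ is given by the equations $\partial Q/\partial s_i=\delta_i$ at $s=\mathbf 1$, that is,
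\begin{equation}\label{eq:M}
\begin{aligned}
 n_ih_i(x_i)^2&=\delta_i+\sum_j\lambda_{ji}w_j^2+\sum_{l\in\cJ}b_{li}z_l^2&&(i\in\cI),\\
 2u_iz_i&=\delta_i+\sum_j\lambda_{ji}w_j^2+\sum_{l\in\cJ}b_{li}z_l^2-z_i^2\sum_lb_{il}\quad&&(i\in\cJ).
\end{aligned}
\end{equation}
One may choose $w$, the $z_i>0$, and the rays through the $x_i$ freely, and then read off the $u_i$ and the scales of the $x_i$. Since the maximizer is unique, each point of $K^\circ$ can be written in exactly one way as $g_sv_0$ with $v_0\in\mathcal M$, and
\begin{equation}\label{eq:FM}
 F(g_sv_0)=-\tfrac12\sum_i\delta_i\log s_i .
\end{equation}

The abelian families of \cite{VOCH} arise as follows, with all $K_i=\R_+$. For $\cJ=\emptyset$ and $\lambda_1=\dots=\lambda_k=\lambda>0$, the inequality of arithmetic and geometric means turns \eqref{eq:KLambda} into $\|w\|^2\le\prod_i(x_i^2/\lambda_{1i})^{\lambda_{1i}}$. Up to scaling, $(d,k)=(3,1)$ is the symmetric power cone and $(d,k)=(2,2)$ is the rotational-power cone. Power cones with unequal bounds on the two sides are not claimed to be of this form, but they are admissible as blocks $K_i$.

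The exponential-power cone $y/z\ge e^{x/z}(w/z)^{-a}$ is obtained with $\cI=\{1,2\}$, $\cJ=\{3\}$, $k=0$, $b_{31}=1$, $b_{32}=a$, and
\begin{equation*}
 (x_1,x_2,u_3,z_3)=\bigl(y,\ w,\ -x-\tfrac12(1+a-a\log a)z,\ z\bigr).
\end{equation*}

For the exponential-quadratic cone $t=\log(y/z)-x/z-(w/z)^2\ge0$, take $\cI=\{1\}$, $\cJ=\{2\}$, $b_{21}=1$, $k=1$, $\lambda_1=(0,1)$, and
\begin{equation*}
 (x_1,u_2,z_2,w_1)=\bigl(y,\ -x-\tfrac12z,\ z,\ \sqrt2\,w\bigr).
\end{equation*}
With $\sigma=1/(z^2s_2)$, the stationarity conditions in \eqref{eq:main} read $y^2s_1=1+1/\sigma$ and $2t=3\sigma+\log(1+\sigma)$. Taking the Jacobian $\sqrt2$ into account, we get
\begin{equation*}
 F=-\log y-3\log z+\tfrac12\bigl(\log(1+\sigma)-4\log\sigma+\log2\bigr).
\end{equation*}
This agrees with the solution obtained from the ODE in \cite[Section 5.3]{VOCH}.

\subsection{Signomial cones}

\begin{proof}[of Theorem~\ref{thm:signomial}]
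The parametrization $v(\theta,\omega)$ in \eqref{eq:param} and the value of $F$ are \eqref{eq:M} and \eqref{eq:FM} with $s_i=e^{2\theta_i}$. By \eqref{eq:oracle},
\begin{equation*}
 -F'(v(\theta,\omega))=v(-\theta,-\omega).
\end{equation*}
Thus $-F'$ maps $K_\Lambda^\circ$ onto itself, and $K_\Lambda$ is self-dual.

Now let $\Lambda$ be generic. The algebra $\p\subset\aut(K_\Lambda)$ consists of the matrices
\begin{equation*}
 \diag\bigl(\theta_1,\dots,\theta_d,\langle\lambda_1,\theta\rangle,\dots,\langle\lambda_k,\theta\rangle\bigr).
\end{equation*}
Its weights $e_1,\dots,e_d,\lambda_1,\dots,\lambda_k$ are distinct. The sign changes $w_j\mapsto\epsilon_jw_j$, $\epsilon_j=\pm1$, are also automorphisms. Conjugations by $G$ and by the sign changes preserve $\aut(K_\Lambda)$ and are diagonal in the basis of matrix units. So $\aut(K_\Lambda)$ is the sum of its intersections with their joint eigenspaces.

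The space of weight zero consists of the diagonal matrices. The off-diagonal matrix units have the following sign characters and weights:
\begin{itemize}
\item the trivial character, with weights $e_i-e_l$, $i\ne l$;
\item $\epsilon_j\epsilon_l$ for $j\ne l$, with weights $\pm(\lambda_j-\lambda_l)$;
\item $\epsilon_j$, with weights $\pm(\lambda_j-e_i)$, $1\le i\le d$.
\end{itemize}
For a fixed character these weights are distinct, because genericity excludes $2\lambda_j=e_i+e_l$. Hence each joint eigenspace of nonzero weight is spanned by one off-diagonal matrix unit $E$. Choose $v\in K_\Lambda^\circ$ with $Ev\ne0$. Then $e^{tE}v=v+tEv$ traces a whole line, so $E\notin\aut(K_\Lambda)$. Thus $\aut(K_\Lambda)$ is diagonal.

Let $D\in\aut(K_\Lambda)$. After subtracting an element of $\p$, we may assume that $D$ vanishes on the $x$-coordinates. Then $e^{tD}$ preserves $\{w:(\mathbf 1,w)\in K_\Lambda\}$ for all real $t$. This set contains the unit ball and lies in the ball of radius $\sqrt d$, so $D=0$. Hence $\aut(K_\Lambda)=\p$. As $G$ acts freely on $K_\Lambda^\circ$, all orbits there have codimension $n-d=k$.

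If $K_\Lambda$ were a product, the projector onto one factor would lie in $\p$. Then all $\theta_i$ and $\langle\lambda_1,\theta\rangle$ would belong to $\{0,1\}$. Since $\lambda_1>0$, all $\theta_i$ would be equal, and the projector would be $0$ or $I$. So $K_\Lambda$ is indecomposable.

Finally, an isomorphism between two cones with generic data conjugates their algebras $\p$. So the values of $d$ agree, and some linear automorphism of $\R^d$ carries one set of weights onto the other. It permutes $e_1,\dots,e_d$, which are the vertices of the convex hull of either set. Hence it is a permutation of coordinates. The converse is clear. \qed
\end{proof}

For example, for distinct $\lambda,\mu\in(0,1)\setminus\{\frac12\}$ the cone
\begin{equation*}
 \cl\{(x,y,z,w):\ x,y>0,\ x^2s+y^2\ge z^2s^\lambda+w^2s^\mu\text{ for all }s>0\}\subset\R^4
\end{equation*}
is not semi-homogeneous, and its canonical barrier is
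\begin{equation*}
 F=-2\log\min_{s>0}\frac{x^2s+y^2-z^2s^\lambda-w^2s^\mu}{4s^{(1+\lambda+\mu)/4}} .
\end{equation*}

\subsection{Nonabelian models}

We first bring both ODEs to a common form. For \eqref{eq:odepow} put $a=1+3/\gamma$ and $b=1+3/(2-\gamma)$, so that $\kappa ab=15+\kappa$ and $\kappa(a+b)=6+2\kappa$. Multiply \eqref{eq:odepow} by $t^2$ and use $t^2\ddot\phi=t\dot\xi-\xi$. This gives
\begin{equation*}
 (4\xi+ab)\,t\dot\xi=\xi(\xi+a)(\xi+b)(R+1),\qquad
 R=\frac{t^2e^{2\phi}}{\gamma\kappa\,\xi(\xi+a)^2(\xi+b)} .
\end{equation*}
Since $4+ab=\frac52(a+b)$, wherever $\xi$ is a local coordinate we get
\begin{equation*}
 (R+1)\frac{d\log(t^2e^{2\phi})}{d\xi}=\frac{2(\xi+1)(4\xi+ab)}{\xi(\xi+a)(\xi+b)}
 =\frac2\xi+\frac3{\xi+a}+\frac3{\xi+b}.
\end{equation*}
For \eqref{eq:odelog} put $a=\frac32$, $b=0$, and $R=e^{2\phi}/\bigl(8\xi^2(\xi+a)^2\bigr)$. Then $(16\xi+15)\dot\xi=4\xi^2(\xi+a)(R+1)$, and so
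\begin{equation*}
 (R+1)\frac{d\log e^{2\phi}}{d\xi}=\frac5\xi+\frac3{\xi+a}.
\end{equation*}
In both cases $R(\xi)$ satisfies the Abel equation
\begin{equation}\label{eq:abel}
 \frac{R+1}R\,\frac{dR}{d\xi}=(1-R)\Bigl(\frac1\xi+\frac2{\xi+a}+\frac1{\xi+b}\Bigr)+\frac1{\xi+b}-\frac1{\xi+a}.
\end{equation}
We have $a^2\ne b^2$, except for \eqref{eq:odepow} with $\gamma=1$.

The function $\zeta=\bigl(\xi(\xi+a)^2(\xi+b)\bigr)^{-1/4}$ is a holomorphic coordinate at $\xi=\infty$, with $\xi=\zeta^{-1}-\frac14(2a+b)+O(\zeta)$. In this coordinate \eqref{eq:abel} reads
\begin{equation}\label{eq:abelzeta}
 \frac{R+1}R\,\zeta\frac{dR}{d\zeta}=4(R-1)+c(\zeta),\qquad
 c(\zeta)=\zeta\frac d{d\zeta}\log\frac{\xi+b}{\xi+a}.
\end{equation}
Expanding the logarithm gives $c(\zeta)=c_1\zeta+c_2\zeta^2+O(\zeta^3)$, where
\begin{equation}\label{eq:c}
 c_1=b-a,\qquad c_2=-\tfrac12b(b-a),\qquad c_1^2+4c_2=a^2-b^2 .
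\end{equation}

\begin{lemma}\label{lem:noalg}
If $a^2\ne b^2$, then \eqref{eq:abel} has no algebraic solution $R\not\equiv0$.
\end{lemma}
\begin{proof}
A Puiseux expansion of such a solution at $\zeta=0$ would satisfy \eqref{eq:abelzeta}. Let $\nu$ be its order. Comparing leading terms gives $\nu=-4$ if $\nu>0$, and $\nu=4$ if $\nu<0$. So $\nu=0$, and the constant terms give $R(0)=1$. Write $R=1+\rho$ with $\rho=\sum_{e>0}\rho_e\zeta^e$. Then
\begin{equation*}
 \sum_e(2e-4)\rho_e\zeta^e=c(\zeta)+\frac{\rho}{1+\rho}\,\zeta\frac{d\rho}{d\zeta}.
\end{equation*}
If $\rho$ had order less than one, its leading term on the left would have no counterpart on the right. So the last term is $\rho_1^2\zeta^2$ plus terms of higher order. The coefficients of $\zeta$ and $\zeta^2$ now give $-2\rho_1=c_1$ and $0=c_2+\rho_1^2$. By \eqref{eq:c} this forces $a^2=b^2$. \qed
\end{proof}

\begin{lemma}\label{lem:nofactor}
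If $a^2\ne b^2$, then a polynomial one-form in $(\xi,R)$ defining \eqref{eq:abel} has no integrating factor $\mu$ with $d\mu/\mu$ rational.
\end{lemma}
\begin{proof}
Embed $\mathbb C(\xi,R)$ in the field $\mathbb C(R)((\zeta))$ of formal Laurent series. Over this field the one-form is a nonzero multiple of $\varpi=d\zeta-\psi\,dR$, where
\begin{equation*}
 \psi=\frac{(R+1)\zeta}{R\,(4(R-1)+c(\zeta))}=\psi_0\zeta+\psi_1\zeta^2+\psi_2\zeta^3+\cdots.
\end{equation*}
The first coefficients are
\begin{gather*}
 \psi_0=\frac{R+1}{4R(R-1)},\qquad \psi_1=-\frac{c_1\psi_0}{4(R-1)},\\
 \psi_2=\psi_0\Bigl(\frac{c_1^2}{16(R-1)^2}-\frac{c_2}{4(R-1)}\Bigr).
\end{gather*}
Primes now denote $d/dR$. Put $f=R^{-1/4}(R-1)^{1/2}$ and $D_ju=u'+j\psi_0u$. Then $f'/f=\psi_0$, so $D_ju=f^{-j}(f^ju)'$. We need two facts.

(i) \textit{The equation $D_1u=\psi_1$ has no rational solution.} At $R=0$ and $R=1$ the function $\psi_0$ has residues $-\frac14$ and $\frac12$, and $\psi_0\sim1/(4R)$ at infinity. These numbers are not integers, so the leading terms of $u'$ and $\psi_0u$ do not cancel at these three points. Comparing orders with $\psi_1$, we see that $u$ is regular at $0$, has at most a simple pole at $1$, and vanishes at infinity. It has no other poles, since $\psi_0$ and $\psi_1$ have none. So $u=C/(R-1)$, and
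\begin{equation*}
 D_1u=\frac{C(1-3R)}{4R(R-1)^2}\ne-\frac{c_1(R+1)}{16R(R-1)^2}=\psi_1 .
\end{equation*}

(ii) \textit{The equation $D_2u=2\psi_2$ has no rational solution.} It says $(f^2u)'=2f^2\psi_2$, and $f^2u$ is meromorphic at $R=1$. So $f^2\psi_2$ would have zero residue there. But $f^2\psi_0=\frac14(R+1)R^{-3/2}$ has value $\frac12$ and derivative $-\frac12$ at $R=1$. Hence the residue is $-(c_1^2+4c_2)/32\ne0$.

Suppose that $\mu$ exists. Adding to $-d\mu/\mu$ the logarithmic differential of the factor between the two one-forms, we get a closed form $\eta=H\,d\zeta+H_1\,dR$ over $\mathbb C(R)((\zeta))$ with $d\varpi=\eta\wedge\varpi$. This relation means $H_1=\partial_\zeta\psi-H\psi$. Closedness then gives $\partial_RH+\partial_\zeta(\psi H)=\partial_\zeta^2\psi$. Write $H=2/\zeta+V$ with $V=\sum_jV_j(R)\zeta^j$. Then
\begin{equation}\label{eq:V}
 \partial_RV+\partial_\zeta(\psi V)=2\psi_2\zeta+O(\zeta^2).
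\end{equation}
If $V_j=0$ for all $j\le0$, the coefficient of $\zeta$ gives $D_2V_1=2\psi_2$, contradicting (ii).

Otherwise let $\nu\le0$ be the least index with $V_\nu\ne0$. The coefficient of $\zeta^\nu$ in \eqref{eq:V} gives $D_{\nu+1}V_\nu=0$, so $V_\nu$ is a constant multiple of $f^{-\nu-1}$. Since $V_\nu$ is rational, $4$ divides $\nu+1$. In particular $\nu+1\le0$ and $\nu+2\ne0$. The coefficient of $\zeta^{\nu+1}$ then gives
\begin{equation*}
 D_{\nu+2}V_{\nu+1}+(\nu+2)\psi_1V_\nu=0 .
\end{equation*}
So $u=-V_{\nu+1}/((\nu+2)V_\nu)$ solves $D_1u=\psi_1$, contradicting (i). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:nonint}]
Let $a^2\ne b^2$. If $t$ and $\phi$ were Liouvillian functions of $\xi$, so would be $R(\xi)$. After clearing denominators in \eqref{eq:abel}, a piece of the graph of $R(\xi)$ would be a trajectory of a polynomial system on which the Liouvillian function $R-R(\xi)$ vanishes. Lemmas~\ref{lem:noalg} and~\ref{lem:nofactor} exclude both alternatives in Singer's theorem. By the same theorem, Lemma~\ref{lem:nofactor} excludes a Liouvillian first integral.

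For $\gamma=1$ we have $a=b=4$. The variables in \eqref{eq:abel} separate, and $\xi(\xi+4)^3(R-1)^2/R$ is constant. So $R$ is algebraic in $\xi$, and
\begin{equation*}
 \log|t|=\int\frac{4\,d\xi}{\xi(\xi+4)(R+1)},\qquad e^{2\phi}=\frac{\xi(\xi+4)^3R}{t^2}.
\end{equation*}
Solutions with constant $\xi$ have the form $\phi=\xi\log|t|+\mathrm{const}$. \qed
\end{proof}

\section{Conclusion}

Formula \eqref{eq:envelope} gives the canonical barrier on the power-exponential and Kronecker cones, with no restriction on the codimension of the orbits and no integration constants left to determine. Given the barriers of the building blocks, one concave maximization yields the value, gradient, and Hessian through \eqref{eq:oracle}. The signomial cones provide indecomposable self-dual examples of every cohomogeneity from $1$ to $n-2$.

A large automorphism group is therefore not needed for an explicit solution. Nor does semi-homogeneity guarantee a solution by quadratures: among the two nonabelian-type families of \cite{VOCH}, one exists, in the sense of Theorem~\ref{thm:nonint}, only for the mixed-power cones with $\gamma=1$.

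\begin{thebibliography}{99}

\bibitem{Calabi}
Calabi, E.: Complete affine hyperspheres I. In: Symposia Mathematica, vol.~X, pp.~19--38. Academic Press, London (1972)

\bibitem{ChengYau82}
Cheng, S.Y., Yau, S.T.: The real Monge--Amp\`ere equation and affine flat structures. In: Proc. 1980 Beijing Symposium on Differential Geometry and Differential Equations, vol.~1, pp.~339--370. Science Press, Beijing (1982)

\bibitem{ChengYau86}
Cheng, S.Y., Yau, S.T.: Complete affine hypersurfaces. Part I. The completeness of affine metrics. Comm. Pure Appl. Math. \textbf{39}, 839--866 (1986)

\bibitem{Hypatia}
Coey, C., Kapelevich, L., Vielma, J.P.: Solving natural conic formulations with Hypatia.jl. INFORMS J. Comput. \textbf{34}, 2686--2699 (2022)

\bibitem{DillenVrancken}
Dillen, F., Vrancken, L.: Calabi-type composition of affine spheres. Differential Geom. Appl. \textbf{4}, 303--328 (1994)

\bibitem{Fox}
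Fox, D.J.F.: A Schwarz lemma for K\"ahler affine metrics and the canonical potential of a proper convex cone. Ann. Mat. Pura Appl. \textbf{194}, 1--42 (2015)

\bibitem{HildebrandAnalytic}
Hildebrand, R.: Analytic formulas for complete hyperbolic affine spheres. Beitr. Algebra Geom. \textbf{55}, 497--520 (2014)

\bibitem{HildebrandCanonical}
Hildebrand, R.: Canonical barriers on convex cones. Math. Oper. Res. \textbf{39}, 841--850 (2014)

\bibitem{Joyce}
Joyce, D.: Special Lagrangian $m$-folds in $\mathbb C^m$ with symmetries. Duke Math. J. \textbf{115}, 1--51 (2002)

\bibitem{KempfNess}
Kempf, G., Ness, L.: The length of vectors in representation spaces. In: Algebraic Geometry. Lecture Notes in Math., vol.~732, pp.~233--243. Springer, Berlin (1979)

\bibitem{LinWang}
Lin, Z., Wang, E.: The associated families of semi-homogeneous complete hyperbolic affine spheres. Acta Math. Sci. \textbf{36}, 765--781 (2016)

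\bibitem{Mironov}
Mironov, A.E.: New examples of Hamilton-minimal and minimal Lagrangian manifolds in $\mathbb C^n$ and $\mathbb CP^n$. Sb. Math. \textbf{195}, 85--96 (2004). arXiv:math/0309128

\bibitem{Nesterov12}
Nesterov, Y.: Towards non-symmetric conic optimization. Optim. Methods Softw. \textbf{27}, 893--917 (2012)

\bibitem{NN94}
Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)

\bibitem{NgPaulsen}
Ng, W.H., Paulsen, V.I.: The SOH operator system. arXiv:1505.00087 (2015)

\bibitem{Sasaki}
Sasaki, T.: Hyperbolic affine hyperspheres. Nagoya Math. J. \textbf{77}, 107--123 (1980)

\bibitem{Singer}
Singer, M.F.: Liouvillian first integrals of differential equations. Trans. Amer. Math. Soc. \textbf{333}, 673--688 (1992)

\bibitem{VOCH}
Valiakhmetov, A., Obzherin, E., Chernov, A., Hildebrand, R.: One-dimensional symmetry reductions of the Monge--Amp\`ere equation on some semi-homogeneous convex cones in $\mathbb R^4$. arXiv:2610.26405 (2026)

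\bibitem{VOCHclass}
Valiakhmetov, A., Obzherin, E., Chernov, A., Hildebrand, R.: Four-dimensional semi-homogeneous convex cones: a complete classification. arXiv:2611.00101 (2026)

\end{thebibliography}

\end{document}
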